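# Topological Causal Effects from Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ inference for topological causal effects presumes that every persistence diagram is observed exactly. We determine what can be learned when the outcomes are feature-rich images with $N$ voxels in dimension $d\ge3$, recorded with independent voxel noise. With $n$ units, the minimax error for the silhouette effect has exact order $n^{-1/2}+(\log nN)^{-1}$ in homology degrees $0$ and $d-1$, and $n^{-1/2}+(\log nN)^{-1/d}$ in every degree between them. A doubly robust estimator attains both rates without smoothness assumptions. In three dimensions, every nonzero linear summary of the diagrams has one of exactly three rates, and only summaries of the Euler characteristic curve retain the parametric rate. The slowest rate comes from pairing births with deaths. We prove it by embedding a secret-sharing scheme in the linking numbers of an image.

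## 1 Introduction

Many treatments act on the structure of an outcome. A drug may reconnect the struts of a bone or open the airways of a lung, and an analyst with scans of treated and control subjects wants to measure that change. Kim and Lee (2026) formalized this goal as the *topological average treatment effect* (TATE), the mean difference between the persistence silhouettes of the two potential outcomes. They gave a doubly robust root-$n$ estimator and a test of no topological effect.

That theory starts from exactly observed diagrams, as do its extension by Souto and Diamantis (2026) and recent work on populations of diagrams (Bagchi et al., 2026; Han et al., 2026). The scientific question, however, concerns the tissue, whereas the diagram is computed from a noisy scan. Noise creates and destroys features in every image, and the resulting bias does not average out over units. We ask how accurately any method can recover the effect on the true images.

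Outcome error is well studied for scalar causal effects (Shu and Yi, 2019). For persistence, guarantees usually rest on smoothness and uniform recovery of the signal (Bubenik et al., 2010), and noisy three-dimensional images have been studied numerically (Dagdelen et al., 2026). Closer to our question, Minsky and Papert (1969) showed that the Euler characteristic is locally computable while connectedness can encode parity. Klusowski and Wu (2020) proved an $N/\log N$ lower bound for counting the components of a subsampled graph. To our knowledge, no matching rates were known for persistence summaries of general noisy images, even without treatment.

**Illustrative example.** Consider three-dimensional scans of bone, thresholded at two grey levels. Suppose we want a treatment effect, per voxel, to accuracy $\epsilon$. For the Euler characteristic, $n\asymp\epsilon^{-2}$ units suffice. For the number of loops at either threshold, we also need $\log(nN)\gtrsim\epsilon^{-1}$. For the number of loops that *survive* from the first threshold to the second, we need $\log(nN)\gtrsim\epsilon^{-3}$. Persistence is therefore statistically much harder than homology.

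**Contributions.** We find the exact minimax rate of the TATE in every dimension $d\ge3$ and every homology degree, for every silhouette exponent and every fixed noise level. We give a doubly robust estimator attaining it, and show that it is also the detection boundary for the null of no topological effect. For $d=3$ we classify all linear summaries:

| The summary depends on | Minimax error per voxel |
|---|---|
| the Euler characteristic curve only | $n^{-1/2}$ |
| more than this, but on loops only through their Betti curve | $n^{-1/2}+(\log nN)^{-1}$ |
| the birth–death pairing of loops | $n^{-1/2}+(\log nN)^{-1/3}$ |

The main new step is the last lower bound. A parity construction hides one feature in a cube of side $\ell$. We hide order $\ell^{d-1}$ features in the same cube with the same exponential security, and our upper bound shows that this order is the largest possible.

## 2 Preliminaries: Persistence of Digital Images

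**Images and diagrams.** Fix $d\ge2$ and $q\ge2$, and let $V=\{1,\dots,K\}^d$ and $N=K^d$. An image is a map $y:V\to\{0,\dots,q\}$. For $0\le t<q$, let $S_t(y)$ be the union of the closed voxels $v+[-\frac12,\frac12]^d$ with $y(v)\le t$. Homology has coefficients in $\mathbb F_2$. The persistent Betti numbers are
$$\beta_j^{s,t}(y)=\operatorname{rank}\{H_j(S_s)\to H_j(S_t)\},\qquad 0\le s\le t<q .$$
Classes alive at level $q-1$ are assigned death time $q$. The diagram $\mathcal D_j(y)$ then contains the point $(s,u)$, $0\le s<u\le q$, with multiplicity
$$m_j(s,u)=\beta_j^{s,u-1}-\beta_j^{s-1,u-1}-\beta_j^{s,u}+\beta_j^{s-1,u},\tag{1}$$
where $\beta_j^{-1,\cdot}=\beta_j^{\cdot,q}=0$. Each diagram has at most $q3^dN$ points.

**Silhouettes and linear summaries.** For $r>0$, the silhouette (Chazal et al., 2014) is
$$\phi_j(\tau;y)=\frac{\sum_{s<u}m_j(s,u)(u-s)^r\Lambda_{s,u}(\tau)}{\sum_{s<u}m_j(s,u)(u-s)^r},\qquad \Lambda_{s,u}(\tau)=\max\{0,\min(\tau-s,u-\tau)\}.$$
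It is linear between consecutive half-integers of $[0,q]$. A *linear summary* has the form
$$F_w(y)=\frac1N\sum_{j=0}^{d-1}\sum_{s<u}w_j(s,u)\,m_j(s,u)$$
for fixed real weights $w$. Examples are total persistence and the values of persistence images, Betti curves, and the Euler characteristic curve $\chi_t=\sum_j(-1)^j\beta_j^{t,t}$, each divided by $N$.

**Local expansions.** Fix $U\ge1$. An *expansion* of a function $P$ of the image is a finite sum $P=\sum_i f_i$ in which $f_i$ depends only on the voxels in a set $I_i$. With $b_i=U^{|I_i|}\|f_i\|_\infty$, its *cost* is
$$\sum_i b_i+N\max_{v\in V}\sum_{i:\,v\in I_i}b_i .$$
Cost is subadditive under sums. Multiplying out two expansions shows that it is also submultiplicative. Put
$$\gamma_j=\begin{cases}1,& j\in\{0,d-1\},\\ 1/d,&1\le j\le d-2.\end{cases}$$

**Lemma 2.1 (Local approximation).** *For every real $k\ge1$ and all $j,s,t$, there is a function $P_k$ with an expansion of cost at most $e^{Ck}$ such that $\max_y|P_k(y)-\beta_j^{s,t}(y)/N|\le Ck^{-\gamma_j}$. The function $\chi_t/N$ has an exact expansion of cost at most $C$.*

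The proof uses two known devices: counting only small components (Chazelle et al., 2005) and cutting into boxes (Hiraoka et al., 2018).

Throughout, positive constants $c,C$ may depend on $d,q,r,w,U$ and on the fixed model parameters introduced below. They never depend on $n$, $N$, $k$ or $\ell$.

## 3 Framework

Each of $n$ i.i.d. units has covariates $X$, a binary treatment $A$, and potential images $Y^0,Y^1$. We assume:

- **(C1)** *Consistency:* the true image is $Y=Y^A$.
- **(C2)** *No unmeasured confounding:* $A$ is independent of $(Y^0,Y^1)$ given $X$.
- **(C3)** *Positivity:* $\pi(X)=\mathbb P(A=1\mid X)\in[\eta,1-\eta]$ for a fixed $\eta>0$.

We observe $Z=(X,A,\widetilde Y)$. Given $(X,A,Y^0,Y^1)$, the readings $\widetilde Y(v)$ are independent, and $\widetilde Y(v)$ has law $Q^A_{Y(v)}$. The noise laws are known and may differ between arms. For each arm $a$ we assume:

- **(A1)** The measures $Q_0^a,\dots,Q_q^a$ are linearly independent.
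- **(A2)** No two of them are mutually singular.

The upper bounds use only (A1), and the lower bounds use only (A2). Both hold for Gaussian noise of any positive variance, for Poisson counts with distinct positive means, and for voxels missing independently with a fixed probability in $(0,1)$.

The targets are the effects on the true images,
$$\psi_j(\tau)=\mathbb E\{\phi_j(\tau;Y^1)-\phi_j(\tau;Y^0)\},\qquad \psi_w=\mathbb E\{F_w(Y^1)-F_w(Y^0)\}.$$
Since a silhouette is a ratio, we keep its denominator away from zero. Fix $0<\rho\le8^{-d}$, and call an image *feature-rich in degree $j$* if $\mathcal D_j(y)$ has at least $\rho N$ points.

For a given covariate law and known propensity score, let $\mathcal P$ be the set of all models above. Let $\mathcal P_j\subset\mathcal P$ consist of those in which both potential images are almost surely feature-rich in degree $j$. The minimax risks are
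$$\mathcal R_j=\inf_{\widehat\psi}\sup_{\mathcal P_j}\mathbb E\|\widehat\psi-\psi_j\|_\infty,\qquad \mathcal R_w=\inf_{\widehat\psi}\sup_{\mathcal P}\mathbb E|\widehat\psi-\psi_w| .$$
Estimators may use all of the raw readings.

## 4 Estimation

We replace the summary by a local approximation and estimate that approximation without bias. By (A1), the map $g\mapsto(\int g\,dQ^a_t)_{t=0}^q$ from bounded measurable functions to $\mathbb R^{q+1}$ is onto. Choose bounded functions $g_s^a$ with $\int g_s^a\,dQ_t^a=\mathbf 1\{s=t\}$, and set $U=\max_a\|\sum_s|g_s^a|\|_\infty\ge1$. For an expansion $P=\sum_if_i$, define the pseudo-outcome
$$\widehat P=\sum_i\ \sum_{z\in\{0,\dots,q\}^{I_i}}f_i(z)\prod_{v\in I_i}g^A_{z(v)}\{\widetilde Y(v)\}.\tag{2}$$

**Lemma 4.1.** *If the expansion has cost at most $B$, then, conditionally on $(X,A,Y^0,Y^1)$, the variable $\widehat P$ has mean $P(Y)$ and variance at most $B^2/N$.*

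The normalization of the silhouette does not affect the approximation rate.

**Lemma 4.2.** *For every $k\ge1$ and $\tau$, there is a function $P_{k,\tau}$ with an expansion of cost at most $e^{Ck}$ such that $|P_{k,\tau}(y)-\phi_j(\tau;y)|\le Ck^{-\gamma_j}$ for all images that are feature-rich in degree $j$.*

Let $\mu_a(\tau,x)=\mathbb E\{\phi_j(\tau;Y^a)\mid X=x\}$. Fit $\widehat\pi$ and $\widehat\mu_a$ on an independent sample, truncating them to $[\eta,1-\eta]$ and $[0,q]$. At half-integers $\tau$, apply augmented inverse probability weighting (Robins et al., 1994) to the pseudo-outcome:
$$\widehat\psi_j(\tau)=\mathbb P_n\Big[\widehat\mu_1(\tau,X)-\widehat\mu_0(\tau,X)+\Big\{\frac A{\widehat\pi(X)}-\frac{1-A}{1-\widehat\pi(X)}\Big\}\big\{\widehat P_{k,\tau}-\widehat\mu_A(\tau,X)\big\}\Big].$$
Here $\mathbb P_n$ is the sample average. Interpolate linearly between half-integers.

**Theorem 4.3.** *Assume (A1), let $N\ge3$, and take $k=\max\{1,c\log(nN)\}$ with $c$ sufficiently small. Uniformly over $\mathcal P_j$, and conditionally on the training sample,*
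$$\mathbb E\|\widehat\psi_j-\psi_j\|_\infty\le C\Big\{n^{-1/2}+(\log nN)^{-\gamma_j}+\|\widehat\pi-\pi\|_2\max_\tau\sum_a\|\widehat\mu_a(\tau,\cdot)-\mu_a(\tau,\cdot)\|_2\Big\}.$$

The last term vanishes when $\pi$ is known. In observational studies it is the usual doubly robust product of errors.

## 5 Inference

The lower bounds rest on the following construction.

**Proposition 5.1 (Hidden features).** *Let $d\ge3$, assume (A2), and let $\ell=6\cdot8^i$ with $i$ sufficiently large. In each case below there are random images $y^0,y^1$ on a cube of side at most $C\ell$ whose diagrams are nonrandom, and whose noisy versions are within total variation distance $e^{-c\ell^d}$. The diagrams of $y^1$ are obtained from those of $y^0$ as follows.*

*(a) Given $s<u$, add one point $(s,u)$ in each of degrees $0$ and $1$.*

*(b) Given $s<u$, add one point $(s,u)$ in each of degrees $d-2$ and $d-1$.*

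*(c) Given $1\le j\le d-2$ and $s<t<u$, replace each of $6(\ell/6)^{d-1}$ pairs $\{(s,t),(t,u)\}$ in degree $j$ by the single point $(s,u)$.*

Parts (a) and (b) adapt the parity wiring of Minsky and Papert (1969) and the comparison of one cycle with two in Klusowski and Wu (2020). Part (c) is different: the two images have identical Betti curves in every degree.

To prove (c), we realize any geometrically local binary matrix as a persistence map, using linked spheres. We then construct a local matrix whose rank jumps by order $\ell^{d-1}$ according to a secret shared among $\ell^d$ entries. Reductions from matrix rank to homology appear in Edelsbrunner and Parsa (2014). Codes whose coordinatewise products have large distance underlie the work of Chudnovsky and Chudnovsky (1988) and Chen and Cramer (2006). The spatial layout is a systolic array (Kung and Leiserson, 1979).

For the rest of this section, assume (A1) and (A2), and let
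$$d\ge3,\qquad N\ge N_0,\qquad 1\le n\le e^{c_0N},$$
where $N_0$ is a sufficiently large constant and $c_0$ a sufficiently small one.

**Theorem 5.2 (Minimax rate of the TATE).** *For every $0\le j\le d-1$ and $r>0$,*
$$\mathcal R_j\asymp\varepsilon_j:=n^{-1/2}+(\log nN)^{-\gamma_j}.$$

The same rate governs the null hypothesis of Kim and Lee (2026), which is $H_0:\mathcal D_j(Y^1)=\mathcal D_j(Y^0)$ almost surely.

**Corollary 5.3 (Detection boundary).** *Let $0<\alpha<1/2$ and let $\pi$ be known. Over $\mathcal P_j$, the band $\widehat\psi_j\pm C\varepsilon_j/\alpha$ has simultaneous coverage at least $1-\alpha$. The test that rejects $H_0$ when the band excludes the zero function has level $\alpha$, and power at least $1-\alpha$ whenever $\|\psi_j\|_\infty>2C\varepsilon_j/\alpha$. Conversely, every level-$\alpha$ test has power at most $\alpha+1/4$ against some alternative in $\mathcal P_j$ with $\|\psi_j\|_\infty\ge c\varepsilon_j$.*

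Call $w_1$ *additive* if $w_1(s,u)=w_1(s,t)+w_1(t,u)$ whenever $s<t<u$. This means that the degree-one part of $F_w$ depends only on the Betti curve.

**Theorem 5.4 (Trichotomy).** *Let $d=3$ and $w\ne0$.*

*(i) If $w_1$ is additive and $w_0=w_2=-w_1$, then $\mathcal R_w\asymp n^{-1/2}$.*

*(ii) If $w_1$ is additive and (i) does not apply, then $\mathcal R_w\asymp n^{-1/2}+(\log nN)^{-1}$.*

*(iii) If $w_1$ is not additive, then $\mathcal R_w\asymp n^{-1/2}+(\log nN)^{-1/3}$.*

Case (i) consists exactly of the nonzero linear functionals of the Euler characteristic curve. The same arguments settle the noncausal problem for one image.

**Corollary 5.5.** *For $0\le s<t<q$, the minimax absolute error for estimating $\beta_j^{s,t}(y)/N$ from one noisy copy of an arbitrary image $y$ has exact order $(\log N)^{-\gamma_j}$.*

**Remark 1 (Range of $n$).** The condition $\log n\le c_0N$ cannot be relaxed beyond its constant. Every bounded summary has an exact one-term expansion of cost $e^{CN}$. Hence the error is $O(n^{-1/4})$ once $\log n$ exceeds a large multiple of $N$.

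## 6 Discussion

Topological effects on true images can be estimated consistently at any fixed noise level, even when no individual image can be recovered. The price depends on the feature. Effects on the Euler characteristic keep the parametric rate, components and cavities have a logarithmic rate, and the persistence of intermediate features is slower still. The lower bounds hold in randomized experiments with identical noise in both arms, and they apply to every denoising procedure. Faster uniform guarantees therefore require structural assumptions on the images.

Our results assume finitely many grey levels and known, spatially independent noise. The lower bounds use coefficients in $\mathbb F_2$. They are worst-case statements, and smoother image classes may permit faster rates. Theorem 4.3 covers planar images, but we do not prove a matching lower bound for $d=2$, because our constructions route one strand past another.

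# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 2.1

**Intermediate degrees.** In terms of cubical cycles and boundaries,
$$\beta_j^{s,t}=\dim\{Z_j(S_s)+B_j(S_t)\}-\dim B_j(S_t).$$
Raising one voxel to level $q$ removes at most $3^d$ cells from each complex. Each removal lowers $\dim Z_j$ or $\dim B_j$ by at most one. Hence $\beta_j^{s,t}$ changes by at most $2\cdot3^d$.

Let $\ell=\lfloor k^{1/d}\rfloor$. Form $y'$ by raising to $q$ every voxel with a coordinate divisible by $\ell$, and put $P_k(y)=\beta_j^{s,t}(y')/N$. At most $dN/\ell$ voxels change, so the error is at most $C/\ell$.

The sublevel sets of $y'$ split over disjoint boxes $I$ with $|I|\le k$. The contribution of $I$ to $P_k$ depends only on $I$ and is at most $3^d|I|/N$. The cost is therefore at most $3^d(1+k)U^k$.

**Degree $0$.** Join voxels whose closed cubes meet. Then $\beta_0^{s,t}$ counts the components of $\{y\le t\}$ that contain a voxel with $y\le s$. Let $NP_k$ count those with at most $k$ voxels. At most $N/k$ components are omitted.

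Write this count as a sum, over connected sets $J$ with $|J|\le k$, of the indicator that $J$ is such a component. Each indicator depends on at most $3^dk$ voxels, namely $J$ and its neighbours. In a graph of bounded degree, at most $e^{Ck}$ connected sets of size at most $k$ contain a given vertex. Thus there are at most $Ne^{Ck}$ terms, and each voxel occurs in at most $e^{Ck}$ of them. This gives the cost bound.

**Degree $d-1$.** By naturality of Alexander duality, $\beta_{d-1}^{s,t}$ counts the bounded components of $\mathbb R^d\setminus S_s$ that meet $\mathbb R^d\setminus S_t$. Join voxels that share a facet. The count is then the number of components of $\{y>s\}$ that avoid the border of $V$ and contain a voxel with $y>t$. The preceding argument applies unchanged.

**Euler characteristic.** We have $\chi_t=\sum_\sigma(-1)^{\dim\sigma}\mathbf 1\{\sigma\subset S_t\}$, summed over at most $3^dN$ cells. Each term depends on at most $2^d$ voxels, and each voxel occurs in $3^d$ terms. ∎

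### A.2 Proof of Lemma 4.1

Condition on $(X,A,Y^0,Y^1)$. By independence, the product in (2) has mean $\mathbf 1\{z=Y|_{I_i}\}$, which gives unbiasedness. The $i$th summand is bounded by $b_i$, and summands with disjoint voxel sets are independent. Hence the variance is at most
$$\sum_{i,i':\,I_i\cap I_{i'}\ne\emptyset}b_ib_{i'}\le\sum_{v}\Big(\sum_{i:\,v\in I_i}b_i\Big)^2\le B^2/N.\qquad∎$$

### A.3 Proof of Lemma 4.2

Write $\phi_j(\tau;y)=T/W$, where $T$ and $W$ are the numerator and denominator divided by $N$. With $M=q^{r+1}3^d$, feature-rich images satisfy $\rho\le W\le M$ and $0\le T\le qM$. Therefore
$$\phi_j=\sum_{i\ge1}\frac TM\Big(1-\frac WM\Big)^{i-1}.$$
By (1) and Lemma 2.1, there are approximations $T_k,W_k$ of cost at most $e^{Ck}$ and error at most $Ck^{-\gamma_j}$. Choose $k_0\ge1$ so that this error is at most $\rho/2$ for all $k\ge k_0$. For such $k$,
$$|1-W_k/M|\le\theta:=1-\rho/(2M)\in[1/2,1).$$
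We use coarser approximations in the higher powers, and define
$$P_{k,\tau}=\sum_{1\le i\le k/k_0}\frac{T_{k/i}}M\Big(1-\frac{W_{k/i}}M\Big)^{i-1}.$$
The $i$th term has $i$ factors, each of cost at most $e^{Ck/i}$. The total cost is thus at most $ke^{Ck}$. Telescoping each product bounds the error by
$$C\sum_{i\ge1}i\,\theta^{i}(i/k)^{\gamma_j}+C\theta^{\lfloor k/k_0\rfloor}\le Ck^{-\gamma_j}.\qquad∎$$

### A.4 Proof of Theorem 4.3

Fix a half-integer $\tau$ and put $\bar\mu_a(x)=\mathbb E\{P_{k,\tau}(Y^a)\mid X=x\}$. By Lemma 4.1 and (C2), this is the regression of $\widehat P_{k,\tau}$ on $X$ in arm $a$. By Lemma 4.2, $|\bar\mu_a-\mu_a|\le Ck^{-\gamma_j}$. Conditioning on $X$ gives
$$\mathbb E\widehat\psi_j(\tau)-\mathbb E(\bar\mu_1-\bar\mu_0)=\mathbb E\Big[(\widehat\pi-\pi)\Big\{\frac{\widehat\mu_1-\bar\mu_1}{\widehat\pi}+\frac{\widehat\mu_0-\bar\mu_0}{1-\widehat\pi}\Big\}\Big].$$
The bias is therefore at most $Ck^{-\gamma_j}+C\|\widehat\pi-\pi\|_2\sum_a\|\widehat\mu_a-\mu_a\|_2$.

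Since $|P_{k,\tau}(Y)|\le C$, Lemma 4.1 bounds the standard deviation by
$$Cn^{-1/2}+Ce^{Ck}(nN)^{-1/2}.$$
For the stated $k$, the second term is at most $C(nN)^{-1/4}\le C(\log nN)^{-\gamma_j}$. Summing over the $2q+1$ half-integers proves the theorem. ∎

The same proof applies to any bounded scalar summary with approximations of cost $e^{Ck}$ and error $Ck^{-\gamma}$. With known $\pi$ and $\widehat\mu_a=0$, it gives error $O\{n^{-1/2}+(\log nN)^{-\gamma}\}$. An exact expansion of bounded cost gives $O(n^{-1/2})$.

## B Proofs of the Lower Bounds

**Notation.** Write $[\ell]=\{1,\dots,\ell\}$. A *grid complex* is a finite union of faces of the cubical grid with vertex set $2\mathbb Z^d$. To *paint* it at level $s$ is to assign level $s$ to all its integer points.

The painted voxels form the closed $\ell_\infty$-neighbourhood of radius $1/2$. This is a regular neighbourhood, so thickening changes the homotopy type of neither the complex nor its complement. Disjoint grid complexes have disjoint thickenings. We always place complexes well inside a surrounding cube.

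### B.1 Noise as erasure

**Lemma B.1.** *Let an image depend on finitely many symbols $\xi_i$. Suppose there are disjoint voxel sets $J_i$ of size at most $C$ such that the image on $J_i$ depends only on $\xi_i$, and the image elsewhere is fixed. Suppose also that each voxel takes at most two values. Then there is a constant $\delta<1$ such that the noisy image can be simulated from an observation that reveals each symbol independently with probability $\delta$.*

*Proof.* By (A2), every measure $Q_s^a\wedge Q_t^a$ has mass at least some $\kappa>0$. The law of the readings on $J_i$ dominates a product of such measures that does not depend on $\xi_i$. This product has mass at least $\kappa^C$. With $\delta=1-\kappa^C/2$, the law can therefore be written as $(1-\delta)P_i+\delta P_{i,\xi_i}$ for probability measures $P_i$ and $P_{i,\xi_i}$. Sample from the second when $\xi_i$ is revealed, and from the first otherwise. ∎

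### B.2 Proof of Proposition 5.1(a) and (b)

Let $L=8d$. Since $\ell$ is even, the grid graph on $(L[\ell])^d$ has a Hamiltonian cycle $\Gamma$. Put $\Gamma'=\Gamma+(2,\dots,2)$. Every point of $\Gamma$ has at least $d-1$ coordinates equal to $0$ modulo $L$, and every point of $\Gamma'$ has at least $d-1$ equal to $2$. The curves are therefore disjoint when $d\ge3$.

Attach a bit to each of the $\ell^d$ edges of $\Gamma$. Along the middle of that edge, the two curves are parallel and differ by $2$ in each transverse coordinate. If the bit is $1$, let the strands exchange their transverse coordinates one at a time, at $d-1$ successive even positions along the edge. They remain disjoint, because during each exchange they differ in another transverse coordinate. The modifications for different edges lie in disjoint boxes of bounded size.

The resulting grid complex is one circle if the bits have odd sum, and two circles if they have even sum. Choose the bits uniformly subject to odd sum for $y^0$, and subject to even sum for $y^1$.

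For (a), paint the circles at level $s$ and the rest of the cube at level $u$. For (b), paint the circles at level $u$ and the rest at level $s$. The diagrams differ as claimed, by Alexander duality in case (b).

Any proper subset of the bits is uniform under both laws. Lemma B.1 therefore bounds the total variation distance by $\delta^{\ell^d}$. ∎

### B.3 Local matrices as persistence maps

Call a binary matrix *$\Delta$-local* if its rows and columns are assigned to sites of $[\ell]^d$ so that:

- each site has at most $\Delta$ rows and at most $\Delta$ columns;
- an entry vanishes unless its row and column sites are within $\ell_\infty$-distance one.

**Lemma B.2.** *Fix $\Delta$, such an assignment of rows and columns, a degree $1\le j\le d-2$, and levels $s<t<u$. For every $\Delta$-local matrix $M$ there is an image $y_M$ on a cube of side at most $C\ell$ whose degree-$j$ diagram consists of*
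$$m_j(s,u)=\operatorname{rank}M,\qquad m_j(s,t)=\#\mathrm{columns}-\operatorname{rank}M,\qquad m_j(t,u)=\#\mathrm{rows}-\operatorname{rank}M .$$
*Its other diagrams do not depend on $M$. Moreover, there are disjoint voxel sets of bounded size, one for each column, such that the image on each set depends only on that column. The image is fixed elsewhere, and every nonconstant voxel takes only the values $s$ and $t$.*

*Proof.* Put $e=d-j-1\ge1$. Write $\mathbb R^d=\mathbb R^{j+1}\times\mathbb R^e$ and split sites as $z=(z',z'')$. Number the rows and columns at each site. Let $L$ be a sufficiently large multiple of $16$, depending only on $d$ and $\Delta$.

**Row spheres.** For a row $\mathsf r$ at site $z$, choose an axis-parallel segment $\sigma_{\mathsf r}\subset Lz'+(0,L)^{j+1}$ with distinct endpoints $p_{\mathsf r},p'_{\mathsf r}\in(16\mathbb Z)^{j+1}$. For a given $z'$, use disjoint segments for different pairs consisting of the row number and $z''\bmod4$. Set
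$$T_{\mathsf r}=Lz''+[-L,2L]^e,\qquad R_{\mathsf r}=\partial(\sigma_{\mathsf r}\times T_{\mathsf r}),$$
where the boundary is taken in the affine hull of the box. Two different rows have disjoint segments or disjoint boxes $T_{\mathsf r}$. Thus the $R_{\mathsf r}$ are disjoint $e$-spheres. They do not depend on $M$.

**Column planes.** For a column $\mathsf c$ at site $z$, choose a point $h_{\mathsf c}\in(2\mathbb Z)^e\cap\{Lz''+(0,L)^e\}$. For a given $z''$, use distinct points for different pairs consisting of the column number and $z'\bmod4$. The sets
$$J_{\mathsf c}=\{Lz'+[-L-2,2L+2]^{j+1}\}\times\{h_{\mathsf c}\}$$
are pairwise disjoint and have bounded size.

No coordinate of $h_{\mathsf c}$ is a multiple of $L$. Hence the plane $\mathbb R^{j+1}\times\{h_{\mathsf c}\}$ either misses $R_{\mathsf r}$ or meets it transversally at exactly $(p_{\mathsf r},h_{\mathsf c})$ and $(p'_{\mathsf r},h_{\mathsf c})$. If $M_{\mathsf r\mathsf c}=1$, locality ensures the second case and gives $p_{\mathsf r}\in Lz'+(-L,2L)^{j+1}$.

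**Column spheres.** Consider the grid graph of mesh $8$ in $Lz'+[-L,2L]^{j+1}$, and delete the vertices in $(16\mathbb Z)^{j+1}$. The remaining graph is connected. Indeed, in units of $8$, every remaining vertex has an odd coordinate. Keeping that coordinate fixed, it can be joined to a vertex with all coordinates odd. Such vertices can be joined to each other because $j+1\ge2$. Also, every deleted vertex has a remaining neighbour.

The original grid graph therefore contains a nonempty tree $\mathcal T_{\mathsf c}$ whose vertices in $(16\mathbb Z)^{j+1}$ are exactly the points $p_{\mathsf r}$ with $M_{\mathsf r\mathsf c}=1$. Its regular neighbourhood
$$B_{\mathsf c}=(\mathcal T_{\mathsf c}+[-2,2]^{j+1})\times\{h_{\mathsf c}\}$$
is a $(j+1)$-ball in $J_{\mathsf c}$. Its boundary $\Sigma_{\mathsf c}$ is a $j$-sphere that avoids every row sphere.

Because the row spheres are disjoint, $B_{\mathsf c}$ meets $R_{\mathsf r}$ exactly once if $M_{\mathsf r\mathsf c}=1$, and not at all otherwise. The linking numbers modulo two are thus
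$$\operatorname{lk}(\Sigma_{\mathsf c},R_{\mathsf r})=M_{\mathsf r\mathsf c}.$$

**The diagrams.** All these spheres are disjoint grid complexes. Paint the column spheres at level $s$, the row spheres at level $u$, and the rest of a surrounding cube at level $t$.

At levels in $[s,t)$, the column spheres form a basis of $H_j$. At levels in $[t,u)$, the sublevel set is the cube with the thickened row spheres removed. Since $1\le j\le d-2$, Alexander duality identifies its $H_j$ with $\mathbb F_2^{\mathrm{rows}}$ through linking numbers. The persistence map between these two groups is therefore $M$. All surviving degree-$j$ classes die at $u$, which gives the stated multiplicities.

In every other positive degree, the first space has no homology and the second does not depend on $M$. In degree zero, a fixed number of components merge into one at level $t$. These diagrams are therefore independent of $M$. The last assertion of the lemma holds with the integer points of the sets $J_{\mathsf c}$. ∎

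### B.4 A local matrix with hidden rank

We use the following consequence of the tower of Garcia and Stichtenoth (1996):

*For every $h=8^i$ with $i\ge1$, there is a function field with full constant field $\mathbb K=\mathbb F_{64}$, genus at most $h$, and at least $7h$ rational places.*

**Lemma B.3.** *Let $h=8^i$, $i\ge1$, and $\ell=6h$. There are $24d$-local binary matrices $M(\xi)$, indexed by $\xi\in\mathbb K^{[\ell]^d}$ and sharing one assignment of rows and columns, and two laws $\Xi_0,\Xi_1$ for $\xi$, with these properties.*

1. *Each symbol $\xi(z)$ affects at most six columns, and different symbols affect different columns.*
2. *Under $\Xi_\epsilon$, the rank is $r_0+6\epsilon h^{d-1}$ almost surely, where $r_0$ does not depend on $\epsilon\in\{0,1\}$.*
3. *If a set of sites contains fewer than $(\ell/3)^{d-1}$ complete lines in the $d$th direction, its symbols are independent and uniform under both laws.*

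*Proof.* **The code.** Take a rational place $O$ and $6h$ other rational places. By Riemann–Roch, the space $\mathcal L(2hO)$ has dimension greater than $h$. A nonzero member has at most $2h$ zeros, so evaluation at the $6h$ places is injective. Choose an $h$-dimensional subspace $\mathcal C\subset\mathbb K^\ell$ of its image.

Let $\mathcal E$ be the span of the coordinatewise products of pairs of vectors in $\mathcal C$. Its members are evaluations of functions in $\mathcal L(4hO)$. Every nonzero vector of $\mathcal E$ therefore has at least $2h=\ell/3$ nonzero coordinates. Minimum distances multiply under tensor products, so $\mathcal E^{\otimes(d-1)}$ has minimum distance at least
$$D=(\ell/3)^{d-1}.$$

After reordering coordinates, $\mathcal C$ has a generator matrix beginning with the identity $I_h$. Append zero rows to obtain an $\ell\times\ell$ matrix $G$, and put $\mathbf G=G^{\otimes(d-1)}$.

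**The two laws.** Draw $x^\circ$ uniformly from the dual code $(\mathcal E^{\otimes(d-1)})^\perp$, and set
$$x=x^\circ+\epsilon\,\mathbf 1_{[h]^{d-1}}.$$
Given $x$, draw $\xi$ uniformly subject to $\sum_{z_d}\xi(z_1,\dots,z_d)=x(z_1,\dots,z_{d-1})$ for all $z_1,\dots,z_{d-1}$. This defines $\Xi_\epsilon$.

Any fewer than $D$ coordinates of $x^\circ$ are independent and uniform. Otherwise they would satisfy a nontrivial linear relation, which would be a nonzero vector of $\mathcal E^{\otimes(d-1)}$ of weight less than $D$. Given $x$, different lines are independent, and every proper subset of a line is uniform. Property 3 follows.

Each entry of $\mathbf G\operatorname{diag}(x)\mathbf G^{\mathsf T}$ is the inner product of $x$ with a vector of $\mathcal E^{\otimes(d-1)}$. Hence $x^\circ$ contributes nothing, and
$$\mathbf G\operatorname{diag}(x)\mathbf G^{\mathsf T}=\epsilon\begin{pmatrix}I_h&0\\0&0\end{pmatrix}^{\otimes(d-1)}.\tag{3}$$
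This matrix has rank $\epsilon h^{d-1}$. It remains to compute it by local equations.

**Stages.** Write $z_{-a}$ for $z$ with its $a$th coordinate omitted, and $\mathbf e_a$ for the $a$th unit vector. A *stage $a\to b$* with coefficients $\lambda:[\ell]^d\to\mathbb K$ sends an array $f$ with $d-1$ indices to
$$f'(z_{-b})=\sum_{z_b=1}^{\ell}\lambda(z)f(z_{-a}).$$
It is computed by two variables $\alpha(z),\omega(z)$ at each site, subject to
$$\alpha(z)=\alpha(z-\mathbf e_a)\quad(z_a>1),\qquad \omega(z)=\omega(z+\mathbf e_b)+\lambda(z)\alpha(z).$$
The term $\omega(z+\mathbf e_b)$ is omitted when $z_b=\ell$. The input $f$ is the restriction of $\alpha$ to the face $z_a=1$. It determines all the variables, and the output $f'$ is the restriction of $\omega$ to the face $z_b=1$.

Compose the following $2d-1$ stages, all on the same sites.

- The stages $a\to a+1$, for $a=1,\dots,d-1$, have coefficients $G(z_{a+1},z_a)$. The $a$th applies $G^{\mathsf T}$ to the $a$th index, so together they apply $\mathbf G^{\mathsf T}$.
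- The stage $d\to d$ has coefficients $\xi(z)$. It applies $\operatorname{diag}(x)$.
- The stages $a+1\to a$, for $a=d-1,\dots,1$, have coefficients $G(z_{a+1},z_a)$. Together they apply $\mathbf G$.

The output face of each stage is the input face of the next. Add equations identifying these outputs and inputs site by site, and equations setting the final output to zero.

**The matrix.** The resulting homogeneous system has at most $4d$ variables and $4d$ equations per site. Each equation involves only variables at its own site or adjacent sites. Solutions correspond linearly and bijectively to inputs in the kernel of (3). The solution space thus has dimension $\ell^{d-1}-\epsilon h^{d-1}$ over $\mathbb K$.

Expand all variables and equations in a basis of $\mathbb K$ over $\mathbb F_2$, and let $M(\xi)$ be the coefficient matrix. It is $24d$-local and has nullity $6(\ell^{d-1}-\epsilon h^{d-1})$, which proves property 2. The symbol $\xi(z)$ multiplies only the variable $\alpha(z)$ of the middle stage, which proves property 1. ∎

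### B.5 Proof of Proposition 5.1(c)

Let $y^\epsilon=y_{M(\xi)}$ with $\xi\sim\Xi_\epsilon$. By Lemmas B.2 and B.3, the diagrams are nonrandom and differ as stated.

Lemma B.1 applies, taking for each symbol the union of the voxel sets of its six columns. By property 3, the revealed symbols have the same law for both values of $\epsilon$ unless at least $D=(\ell/3)^{d-1}$ complete lines are revealed. A union bound over sets of lines bounds the total variation distance by
$$2^{\ell^{d-1}}\delta^{\ell D}=\exp\big\{\ell^{d-1}\log2-3^{1-d}\ell^d\log(1/\delta)\big\}.$$
This is at most $e^{-c\ell^d}$ for sufficiently large $\ell$. ∎

### B.6 Proofs of Theorem 5.2 and Corollary 5.3

Theorem 4.3 gives the upper bound. Markov's inequality then gives the confidence band and the stated level and power. For the lower bounds we construct two pairs of models.

**The logarithmic term.** Choose the smallest admissible $\ell$ in Proposition 5.1 with $e^{-c\ell^d}\le(nN^2)^{-1}$. Consecutive admissible values differ by a factor of $8$, so $\ell^d\asymp\log(nN)$. By the choice of $c_0$ and $N_0$, one half of $V$ contains $B\asymp N/\ell^d$ cubes of the required size, separated by voxels of level $q$. Such voxels belong to no $S_t$, so the diagrams of separated pieces add.

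Fill these cubes with independent copies of $y^\epsilon$, choosing:

- case (a) with $(s,u)=(0,q)$ if $j=0$;
- case (b) with $(s,u)=(0,q)$ if $j=d-1$;
- case (c) with $(s,t,u)=(0,1,q)$ otherwise.

In the other half, paint at level $1$ at least $8^{-d}N$ disjoint copies of the sphere $\partial[0,2]^{j+1}\times\{0\}$, on a background of level $q$. They fit at spacing $4$ when $N$ is large. They contribute only points $(1,q)$ and make the image feature-rich. Call the resulting image law $\Pi_\epsilon$.

Under either law the silhouette is nonrandom, and
$$\phi_j(1)=\frac{W}{W+W'},\qquad W=q^rm_j(0,q),\qquad W'=m_j(0,1)+(q-1)^rm_j(1,q).$$
Each cube gains one point $(0,q)$ in cases (a) and (b), and order $\ell^{d-1}$ such points in case (c). With subscripts denoting $\epsilon$, it follows that
$$W_1-W_0\ge cN\ell^{-d\gamma_j},\qquad 8^{-d}N\le W_1'\le W_0'.$$
All four quantities are at most $CN$. The silhouettes therefore differ at $\tau=1$ by at least
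$$\frac{(W_1-W_0)W_0'}{(W_1+W_0')(W_0+W_0')}\ge c(\log nN)^{-\gamma_j}.$$

Take the potential images independent of $(X,A)$. In the first model let $Y^1=Y^0\sim\Pi_0$, so that $H_0$ holds. In the second let $Y^a\sim\Pi_a$. The control observations have the same law in both models. The laws of the full samples are within total variation distance
$$nBe^{-c\ell^d}\le1/N\le1/4.$$

**The parametric term.** Consider the two images containing only the small spheres above, painted at level $0$ in one and at level $1$ in the other. Both are feature-rich, and their silhouettes at $\tau=1$ equal $1$ and $0$, respectively.

In the first model let $Y^1=Y^0$ be a fair mixture of these images. In the second, change the mixing probability of $Y^1$ to $1/2+1/(8\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

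**Conclusion.** In one of these two pairs, the first model satisfies $H_0$, the second has $\|\psi_j\|_\infty\ge c\varepsilon_j$, and the sample laws are within $1/4$. This proves the bound on power. Le Cam's two-point inequality gives $\mathcal R_j\ge\frac38c\,\varepsilon_j$. ∎

### B.7 Proofs of Theorem 5.4 and Corollary 5.5

**Upper bounds.** By (1) and Lemma 2.1, every linear summary in dimension three has approximations with exponent $\gamma=1/3$. If $w_1$ is additive, the degree-one part equals
$$\frac1N\sum_tw_1(t,t+1)\beta_1^{t,t}=\frac1N\sum_tw_1(t,t+1)\big(\beta_0^{t,t}+\beta_2^{t,t}-\chi_t\big),$$
so $\gamma=1$ is available. In case (i), $F_w=N^{-1}\sum_tw_0(t,t+1)\chi_t$ has an exact expansion of bounded cost. The observation at the end of Appendix A.4 gives all three upper bounds.

**Logarithmic lower bounds.** Repeat the tiling of Appendix B.6 without the small spheres.

In case (ii), either $w_0+w_1$ or $w_1+w_2$ is nonzero at some $(s,u)$. Proposition 5.1(a) or (b) then changes $F_w$ by order $B/N\asymp(\log nN)^{-1}$.

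In case (iii), choose $s<t<u$ at which additivity fails. Proposition 5.1(c) changes $F_w$ by
$$\frac BN\,6(\ell/6)^2\,\{w_1(s,u)-w_1(s,t)-w_1(t,u)\},$$
whose magnitude has order $(\log nN)^{-1/3}$. Le Cam's inequality applies as before.

**Parametric lower bound.** There is an image with $|F_w|\ge c$:

- If some $w_0(s,u)\ne0$, place order $N$ isolated voxels of level $s$ in a background of level $u$.
- If some $w_2(s,u)\ne0$, place order $N$ isolated interior voxels of level $u$ in a background of level $s$.
- If $w_0=w_2=0$, choose $w_1(s,u)\ne0$ and place order $N$ small disjoint circles of level $s$ in a background of level $u$.

The constant image $q$ has $F_w=0$. Mixing these two images as in Appendix B.6 gives $\mathcal R_w\ge cn^{-1/2}$, which completes Theorem 5.4.

**A single image.** Lemmas 2.1 and 4.1, with $k=c\log N$, give error at most
$$Ck^{-\gamma_j}+e^{Ck}N^{-1/2}\le C(\log N)^{-\gamma_j}.$$
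For the lower bound, use the same tiling with $n=1$ and $u=t+1$ in the appropriate case of Proposition 5.1. The two nonrandom values of $\beta_j^{s,t}/N$ differ by order $(\log N)^{-\gamma_j}$, while the laws of the noisy images are within total variation distance $1/4$. This proves Corollary 5.5. ∎
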